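\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Property}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\Ld}{\mathbf{L}_2}
\newcommand{\Zp}{\mathcal{Z}_+}
\newcommand{\reach}{\mathcal{R}}
\newcommand{\Pz}{\mathcal{P}_0}
\newcommand{\inter}{\Pi^\cap}
\newcommand{\ee}{\epsilon}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of Exact Parabolic Reachability for Linear Systems with an Integral Quadratic Constraint, under Boundary Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rousse, Garoche and Henrion describe the reachable set of a linear time-invariant system with a running integral quadratic constraint as an intersection of paraboloids, taken in the half-space of nonnegative energy. Their theorem needs one paraboloid that is finite at the terminal time, and two assumptions on the boundary of the intersection. This paper gives a short, self-contained proof, in which one differential inequality replaces their remainder estimate and case analysis. The second assumption is taken in the form in which their proof uses it. A scalar example shows that a weaker reading, imposed at the terminal time, does not suffice.
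\end{abstract}
\end{frontmatter}

\section{Introduction}
We study the states that a Linear Time-Invariant (LTI) system can reach when its disturbance obeys an Integral Quadratic Constraint (IQC) at every instant. The running integral is treated as an extra state, the energy, which must stay nonnegative. Rousse, Garoche and Henrion \cite{RGH} enclose the reachable set in time-varying paraboloids. Each paraboloid solves a Differential Riccati Equation (DRE) that depends on a free scaling. Their main result \cite[Theorem~3]{RGH} says that the intersection of these paraboloids contains no unreachable state of nonnegative energy. It requires that some paraboloid be finite at the terminal time and that two boundary assumptions hold.

The difficult step concerns a state of the intersection that lies on the surface of one paraboloid $P$. One has to show that the optimal trajectory of $P$ ending at this state respects the constraint. In \cite{RGH}, the scaling is perturbed and the new paraboloid is evaluated along the \emph{old} optimal trajectory. The error term then has the unfavorable sign. It is bounded to second order through an auxiliary differential equation, the bound is turned into a sign test, and four cases are examined over a partition of the time interval \cite[Properties~10--12]{RGH}.

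We compare the two paraboloids along the \emph{new} optimal trajectory. The error term is now a square of the favorable sign, so it can be dropped. One explicit perturbation then gives all the required conditions at once.

\paragraph*{Related work}
The paraboloid method adapts the ellipsoidal method \cite{KV}. A first version, under stronger hypotheses, is in \cite{RGHconf}. Riccati bounds for a constraint imposed at the terminal time are developed in \cite{SP,Jonsson,Seiler}, and time-varying IQC multipliers are used for robustness analysis in \cite{Fry}. We know of no proof of \cite[Theorem~3]{RGH} other than the original one.

Several ideas below come from \cite{RGH}: the paraboloids and their overapproximation property, the use of a large constant scaling, the perturbation of the scaling, and the dissipation of surplus energy in a short burst. Evaluating at the best response to a perturbed strategy is a classical device of minimax theory (see \cite{Karlin,Danskin}). Our closedness argument is the usual weak compactness method. Our example relies on the link between duality gaps and randomization (see \cite{Lasserre}).

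\paragraph*{Contributions}
\begin{itemize}
\item Lemma~\ref{lem:contact} replaces \cite[Properties~10--12]{RGH}. It uses neither a remainder estimate nor differentiability with respect to the scaling.
\item Lemma~\ref{lem:below} shows that, when some paraboloid is finite, the reachable set is closed and surplus energy can be dissipated exactly at the given terminal time. The argument of \cite{RGH} needs both facts. It leaves the first implicit and obtains the second only in a limit of later times.
\item Section~\ref{sec:examples} explains how the assumptions of \cite{RGH} have to be read.
\end{itemize}

\paragraph*{Outline}
Section~\ref{sec:over} proves one inclusion by completing a square. Section~\ref{sec:exact} proves the other and ends with the main theorem. These two sections contain its entire proof and invoke no result of \cite{RGH}. Section~\ref{sec:examples} concerns only the wording of the assumptions.

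\subsection{Notation}
We write $\partial\Omega$ and $\overline\Omega$ for the boundary and the closure of a set, $\succ$ and $\succeq$ for the order on symmetric matrices, and $\Zp=\R^n\times[0,\infty)$. Differential equations hold almost everywhere.

We use \emph{continuous dependence} in the following standard form (see \cite[Chapter~2]{CL}). Consider a differential equation that is polynomial in the unknown, with integrable coefficients, and a solution on a compact interval. Perturb the coefficients in $\mathbf L_1$ and perturb the value at one endpoint. For small perturbations the solution exists on the whole interval, and it converges uniformly as the perturbations tend to zero.

\subsection{System}
Fix $t>0$ and a continuous input $u$. A \emph{trajectory} is a solution $(x,y):[0,t]\to\R^n\times\R$ of
\begin{align}
\dot x&=Ax+Bw+B_uu,\label{eq:x}\\
\dot y&=q(s,x,w):=
\begin{bmatrix}x\\u(s)\\w\end{bmatrix}^\T
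\begin{bmatrix}M_x&M_{xu}&M_{xw}\\M_{xu}^\T&M_u&M_{uw}\\M_{xw}^\T&M_{uw}^\T&M_w\end{bmatrix}
\begin{bmatrix}x\\u(s)\\w\end{bmatrix}\label{eq:y}
\end{align}
for a disturbance $w\in\Ld([0,t];\R^m)$, where $n,m\ge1$. The energy $y$ is called $x_q$ in \cite{RGH}. The matrix in \eqref{eq:y} is symmetric and $M_w\prec0$, so $|v|_M^2=-v^\T M_wv$ defines a norm on $\R^m$.

The initial set is
\[
\Pz=\{(x,y)\mid p_0(x)+y\le0\},\qquad p_0(x)=x^\T E_0x-2f_0^\T x+g_0,
\]
with $E_0$ symmetric. A trajectory is \emph{admissible} if it starts in $\Pz$ and $y\ge0$ on $[0,t]$. The reachable set $\reach(t)\subseteq\Zp$ consists of the end states of admissible trajectories.

\subsection{Paraboloids}
A \emph{scaling} is a number $\gamma_0\ge1$ together with a locally square integrable function $\gamma\ge0$. It determines the initial value problem
\begin{equation}\label{eq:ivp}
\begin{aligned}
\dot E&=\gamma E-EA-A^\T E-M_x+(EB+M_{xw})M_w^{-1}(EB+M_{xw})^\T,\\
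\dot f&=\gamma f-A^\T f+(M_{xu}+EB_u)u+(EB+M_{xw})M_w^{-1}b,\\
\dot g&=\gamma g+2f^\T B_uu-u^\T M_uu+b^\T M_w^{-1}b,
\end{aligned}
\end{equation}
with $b=B^\T f-M_{uw}^\T u$ and $(E,f,g)(0)=\gamma_0(E_0,f_0,g_0)$. These are equations (13)--(14) of \cite{RGH}.

\begin{defn}[Time-varying paraboloid]
On the maximal interval $[0,T_P)$ of \eqref{eq:ivp}, let
\[
p(s,x)=x^\T E(s)x-2f(s)^\T x+g(s),\qquad P(s)=\{(x,y)\mid p(s,x)+y\le0\}.
\]
We say that $P$ is \emph{finite} at $t$ if $t<T_P$, and that it \emph{diverges} at $t$ if $t=T_P$.
\end{defn}

A diverging paraboloid is prolonged, following \cite[Section~2.1]{RGH}, by
\[
P(t)=\{(x,y)\mid \limsup_{s\uparrow t}p(s,x)+y\le0\}.
\]
The proof of the main theorem does not depend on this formula.

Let $\Pi$ be the family obtained from all scalings, and let
\[
\Pi(t)=\{P\in\Pi\mid t<T_P\},\qquad \inter(t)=\bigcap_{P\in\Pi(t)}P(t).
\]
When $\Pi(t)\ne\emptyset$, including the diverging paraboloids would not change the intersection (Property~\ref{prop:diverging}).

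\subsection{Problem Statement}
\begin{prob}\label{pb}
Show that $\reach(t)=\inter(t)\cap\Zp$ when $\Pi(t)\neq\emptyset$ and the two boundary assumptions of \cite{RGH}, stated in Section~\ref{ssec:main}, hold.
\end{prob}
The restriction to $\Zp$ is explicit in \cite[Section~3.3]{RGH} and tacit in \cite[Theorem~3]{RGH}. It is needed because a nonempty $\inter(t)$ is unbounded below in $y$.

\section{Overapproximation with Paraboloids}\label{sec:over}
To a scaling and its paraboloid we attach a weight and a feedback:
\begin{align*}
\lambda(s)&=\exp\int_s^t\gamma\ \ge1,\\
w^*(s,x)&=-M_w^{-1}\big(B^\T(Ex-f)+M_{xw}^\T x+M_{uw}^\T u\big).
\end{align*}

\begin{prop}\label{prop:square}
Along any solution of \eqref{eq:x}, for $s<T_P$,
\begin{equation}\label{eq:square}
\frac{d}{ds}p(s,x(s))=\gamma\,p(s,x)-q(s,x,w)-|w-w^*(s,x)|_M^2 .
\end{equation}
\end{prop}
\begin{proof}
The terms of $\frac{d}{ds}p+q$ that contain $w$ add up to
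\[
w^\T M_ww-2w^\T M_ww^*=|w^*|_M^2-|w-w^*|_M^2 .
\]
Hence \eqref{eq:square} amounts to
\[
\partial_sp+2(Ex-f)^\T(Ax+B_uu)+q(s,x,0)+|w^*|_M^2=\gamma p .
\]
The parts of degree $2$, $1$ and $0$ in $x$ of this identity are the three lines of \eqref{eq:ivp}.
\end{proof}

The next statement is \cite[Theorem~2]{RGH} with the square retained.

\begin{thm}\label{thm:over}
For $P\in\Pi(t)$, every admissible trajectory satisfies
\begin{equation}\label{eq:over}
p(t,x(t))+y(t)\le-\int_0^t|w-w^*(s,x)|_M^2\,ds .
\end{equation}
In particular, $\reach(t)\subseteq\inter(t)\cap\Zp$.
\end{thm}
\begin{proof}
Let $h(s)=p(s,x(s))+y(s)$. Since $y(0)\ge0$, we have $h(0)\le\gamma_0\big(p_0(x(0))+y(0)\big)\le0$. By \eqref{eq:square},
\[
\frac{d}{ds}(\lambda h)=-\lambda\gamma y-\lambda|w-w^*|_M^2\le-|w-w^*|_M^2 .
\]
Integrate over $[0,t]$.
\end{proof}

In \cite[Section~3.2]{RGH}, the condition $\Pi(t)\ne\emptyset$ is derived from $E_0\succ0$. We include a proof.

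\begin{prop}\label{prop:finite}
If $E_0\succ0$, some $P\in\Pi$ has $T_P=\infty$ and $E\succeq E_0$.
\end{prop}
\begin{proof}
Take $\gamma_0=1$ and a constant $\gamma$ so large that $\dot E(0)\succeq0$. Differentiating the DRE gives $\ddot E=F^\T\dot E+\dot EF$ with $F$ continuous. So $\dot E(s)$ is congruent to $\dot E(0)$, and $E\succeq E_0$. The last term of the DRE is negative semidefinite, so $\operatorname{tr}\dot E\le C(1+\operatorname{tr}E)$ for a constant $C$. Thus $E$ cannot escape in finite time. Neither can $f$ and $g$, which in turn solve linear equations.
\end{proof}

\section{Exact Reachable Set}\label{sec:exact}

\subsection{Limit states and states of lower energy}

\begin{prop}\label{prop:weak}
Let $(x_k,y_k)$ and $(x,y)$ be trajectories with disturbances $w_k$ and $w$. Suppose that $(x_k,y_k)(0)\to(x,y)(0)$ and that $w_k\to w$ weakly in $\Ld$. Then, uniformly on $[0,t]$,
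\[
x_k(s)\to x(s),\qquad y_k(s)+\int_0^s|w_k-w|_M^2\to y(s).
\]
\end{prop}
\begin{proof}
For $\phi\in\Ld$, the functions $s\mapsto\int_0^s\phi^\T(w_k-w)$ are equicontinuous and tend to zero pointwise, hence uniformly. Variation of constants gives the first limit. It follows that $q(s,x_k,w_k)-q(s,x,w_k)\to0$ in $\mathbf L_1$. For the second limit, integrate
\[
q(s,x,w_k)=q(s,x,w)+\phi^\T(w_k-w)-|w_k-w|_M^2,
\]
where $\phi=\nabla_wq(s,x,w)\in\Ld$.
\end{proof}

\begin{lem}\label{lem:below}
Let $\Pi(t)\ne\emptyset$. If $(\xi,\bar\eta)\in\overline{\reach(t)}$ and $0\le\eta\le\bar\eta$, then $(\xi,\eta)\in\reach(t)$.
\end{lem}
\begin{proof}
Take admissible trajectories $(x_k,y_k)$ whose end states tend to $(\xi,\bar\eta)$, and fix $P\in\Pi(t)$. By \eqref{eq:over}, $e_k=w_k-w^*(\cdot,x_k)$ is bounded in $\Ld$. Solving the affine equation
\[
\dot x_k=Ax_k+Bw^*(s,x_k)+B_uu+Be_k
\]
backward from $t$ shows that $x_k$ is uniformly bounded. So $w_k$ is bounded in $\Ld$, and $0\le y_k(0)\le-p_0(x_k(0))$ is bounded. Along a subsequence, the initial states converge in $\Pz$ and $w_k$ converges weakly to some $w$. By Property~\ref{prop:weak}, the trajectory $(x,y)$ with these limit data satisfies $y\ge\limsup y_k$. It is therefore admissible, with $x(t)=\xi$ and surplus $d=y(t)-\eta\ge0$.

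Suppose that $d>0$. Choose $v_k\in\Ld$ supported in $[t-t/k,t]$ with
\[
\int_0^te^{-sA}Bv_k(s)\,ds=0,\qquad \int_0^t|v_k|_M^2=d/2 .
\]
This is possible because the first requirement is a set of $n$ linear conditions on an infinite-dimensional space. Replace $w$ by $w+v_k$, keeping the initial state. This changes neither $x(t)$ nor the trajectory before $t-t/k$. Since $v_k\to0$ weakly, Property~\ref{prop:weak} shows that the new energy is at least $\eta+d/2-o(1)$ on $[t-t/k,t]$, and that the new surplus tends to $d/2$. For large $k$, the new trajectory is thus admissible, with surplus in $(0,2d/3]$.

Repeat this correction. The surpluses and the norms of the corrections decay geometrically, so the disturbances converge in $\Ld$. The trajectories converge uniformly to an admissible one that ends at $(\xi,\eta)$.
\end{proof}

\subsection{Past trajectory of a contact state}

\begin{defn}[Contact state]
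A \emph{contact state} is a point of $\inter(t)$ that lies on $\partial P(t)$ for some $P\in\Pi(t)$.
\end{defn}

\begin{lem}\label{lem:contact}
Every contact state belongs to $\reach(t)$.
\end{lem}
\begin{proof}
Let $(\xi,\eta)\in\inter(t)\cap\partial P(t)$, where $P\in\Pi(t)$ has scaling $(\gamma_0,\gamma)$. Then $p(t,\xi)=-\eta$, and no member of $\Pi(t)$ gives a larger value at $(t,\xi)$. Let $x$ solve \eqref{eq:x} with $w=w^*(s,x)$ and $x(t)=\xi$. Put $y(s)=-p(s,x(s))$; this is the function $\psi$ of \cite{RGH}. By \eqref{eq:square},
\[
\dot y=q(s,x,w)+\gamma y,\qquad y(0)=-\gamma_0\,p_0(x(0)),\qquad y(t)=\eta .
\]
Hence $(x,y)$ is an admissible trajectory ending at $(\xi,\eta)$ as soon as
\begin{equation}\label{eq:kkt}
y\ge0,\qquad \gamma y=0\ \text{a.e.},\qquad(\gamma_0-1)\,y(0)=0 .
\end{equation}

Define
\[
\delta(s)=\begin{cases}1&\text{if }y(s)<0,\\-\gamma(s)&\text{if }y(s)\ge0,\end{cases}
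\qquad
\delta_0=\begin{cases}0&\text{if }y(0)<0,\\1-\gamma_0&\text{if }y(0)\ge0,\end{cases}
\]
with $\delta=0$ after $t$. Then $\delta y\le0$ and $\delta_0y(0)\le0$. For $0<\ee\le1$, the pair $(\gamma_0+\ee\delta_0,\gamma+\ee\delta)$ is a scaling. Build $p_\ee$, $w_\ee^*$, $x_\ee$ and $y_\ee$ from it as above, again with $x_\ee(t)=\xi$. By continuous dependence, its paraboloid lies in $\Pi(t)$ for small $\ee$, and $y_\ee\to y$ uniformly as $\ee\to0$.

Let $\Delta(s)=(p_\ee-p)(s,x_\ee(s))$. Apply \eqref{eq:square} to both paraboloids along $x_\ee$ and subtract:
\[
\dot\Delta=\gamma\Delta-\ee\delta y_\ee+|w_\ee^*-w^*|_M^2\ \ge\ \gamma\Delta-\ee\delta y_\ee .
\]
We have $\Delta(0)=-\ee\delta_0y_\ee(0)/(\gamma_0+\ee\delta_0)$, and $\Delta(t)\le0$ because $p(t,\xi)$ is maximal. Multiply the inequality by $\lambda$, integrate, divide by $\ee$ and let $\ee\to0$:
\[
\frac{\lambda(0)}{\gamma_0}\,\delta_0\,y(0)+\int_0^t\lambda\,\delta\,y\,ds\ \ge\ 0 .
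\]
The first term and the integrand are nonpositive. So $\delta_0y(0)=0$ and $\delta y=0$ almost everywhere. Since $y$ is continuous, this is \eqref{eq:kkt}.
\end{proof}

\subsection{Exact Reachable Set}\label{ssec:main}
We need the two assumptions of \cite{RGH} only at the time $t$ and only in $\Zp$.

\begin{assum}\label{a1}
Each $z\in\partial\inter(t)\cap\Zp$ lies on $\partial P(t)$ for some $P\in\Pi$ that is finite or diverges at $t$.
\end{assum}

\begin{assum}\label{a2}
If this $P$ diverges at $t$, then arbitrarily close to $z$ there are states of $\inter(t)$ that lie on the surface of a paraboloid finite at $t$.
\end{assum}

\begin{rem}\label{rem:reading}
The displayed Assumption~2 of \cite{RGH} does not say that the nearby states belong to $\inter(t)$. Its only use is in the proof of \cite[Lemma~1]{RGH}, where these states are taken in $\reach(t)$, a subset of $\inter(t)$. So we ask no more than that proof does. Example~\ref{ex} shows that the requirement cannot be deleted from Theorem~\ref{thm:main}.
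\end{rem}

\begin{thm}[Exact reachability, solution to Problem~\ref{pb}]\label{thm:main}
Let $\Pi(t)\neq\emptyset$, as is the case for every $t$ when $E_0\succ0$. Under Assumptions~\ref{a1} and~\ref{a2},
\[
\reach(t)=\inter(t)\cap\Zp .
\]
\end{thm}
\begin{proof}
Theorem~\ref{thm:over} gives one inclusion. Conversely, let $(\xi,\eta)\in\inter(t)\cap\Zp$, and put
\begin{equation}\label{eq:V}
V(\xi)=\inf_{P\in\Pi(t)}\big(-p(t,\xi)\big).
\end{equation}
Then $0\le\eta\le V(\xi)<\infty$, and $(\xi,V(\xi))\in\partial\inter(t)\cap\Zp$. By the assumptions, this point is a contact state or a limit of contact states. It lies in $\overline{\reach(t)}$ by Lemma~\ref{lem:contact}. Lemma~\ref{lem:below} then gives $(\xi,\eta)\in\reach(t)$.
\end{proof}

At $t=0$ no assumption is needed, since both sides equal $\Pz\cap\Zp$.

\section{Examples and Scope of the Assumptions}\label{sec:examples}
The condition $\Pi(t)\ne\emptyset$ cannot be omitted. Take $\dot x=w$, $q=x^2-w^2$ and $p_0\equiv1$. Then $\reach(t)$ is empty. For every scaling, $E\le0$ and $\dot E\le-1-E^2$, so $T_P\le\pi/2$. For $t>\pi/2$ the intersection is the whole plane, which has no boundary.

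We now examine two other readings of the assumptions. The first drops the requirement of Remark~\ref{rem:reading}. The second also imposes Assumption~\ref{a1} at negative energies.

\subsection{Paraboloids as Lagrangian bounds}
For a solution $(x,w)$ of \eqref{eq:x}, let $Y(s)=-p_0(x(0))+\int_0^sq$. This is the largest energy compatible with $\Pz$. Given a scaling, define
\[
L=-\gamma_0\lambda(0)p_0(x(0))+\int_0^t\lambda q=Y(t)+aY(0)+\int_0^t\rho Y,
\]
where $a=(\gamma_0-1)\lambda(0)$ and $\rho=\lambda\gamma$. Every $a\ge0$ and every nonnegative $\rho\in\Ld$ arise in this way, with $\lambda(s)=1+\int_s^t\rho$. Let $Q$ be the quadratic part of $L$, obtained by setting $u$, $f_0$ and $g_0$ to zero. Let $\mathcal H$ be the space of solutions $(x,w)$ of \eqref{eq:x} with $u=0$ and $x(t)=0$. The following is the classical conjugate point criterion (see \cite{Reid}).

\begin{prop}\label{prop:jacobi}
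If $t<T_P$, then $\max\{L\mid x(t)=\xi\}=-p(t,\xi)$, and $Q<0$ on $\mathcal H\setminus\{0\}$. If $t\ge T_P$, then $Q$ vanishes at an element of $\mathcal H$ with $x(0)\ne0$.
\end{prop}
\begin{proof}
For $\tau\le t$ with $\tau<T_P$, integrating \eqref{eq:square} against $\lambda$ gives
\begin{equation}\label{eq:lagr}
-\gamma_0\lambda(0)p_0(x(0))+\int_0^\tau\lambda q=-\lambda(\tau)p(\tau,x(\tau))-\int_0^\tau\lambda|w-w^*|_M^2 .
\end{equation}
Taking $\tau=t$ proves the first statement. For the second, solve the linear system
\begin{gather*}
\dot X=AX+BW,\qquad \dot N=\gamma N-A^\T N-M_xX-M_{xw}W,\\
W=-M_w^{-1}(B^\T N+M_{xw}^\T X),\qquad X(0)=I,\quad N(0)=\gamma_0E_0 .
\end{gather*}
Then $E=NX^{-1}$ on $[0,T_P)$, so $X(T_P)v=0$ for some $v\ne0$. Take $(x,w)=(Xv,Wv)$ up to $T_P$, and zero afterwards. With $u$, $f_0$ and $g_0$ set to zero, the right side of \eqref{eq:lagr} equals $-\lambda(\tau)(X(\tau)v)^\T N(\tau)v$. It tends to zero as $\tau\uparrow T_P$.
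\end{proof}

\subsection{Nearby states outside the intersection}

\begin{exmp}\label{ex}
Let $t=1$, $\dot x=w\in\R$, $p_0(x)=x^2-1$ and
\begin{gather*}
q=-w^2-4xw+\beta w+\dot\beta x+\dot\alpha,\\
\alpha(s)=(1-s)(1-2s),\qquad\beta(s)=20\sin4\pi s .
\end{gather*}
This has the form \eqref{eq:y}, with $u=(1,\dot\alpha,\beta,\dot\beta)$. We claim that
\[
\reach(1)=\emptyset,\qquad \inter(1)\cap\Zp=\{(0,0)\}.
\]
Moreover, Assumption~\ref{a1} holds at $t=1$, and $(0,0)$ is a limit of points on the surfaces of finite paraboloids.
\end{exmp}
\begin{proof}
Write $r=x(0)$, $\xi=x(1)$ and $x(s)=r(1-s)+\zeta(s)$. Direct integration gives
\begin{equation}\label{eq:Y}
Y(s)=(1-r^2)\alpha+\beta x+(4s-2)r\zeta-2\zeta^2-\int_0^s\dot\zeta^2 .
\end{equation}
In particular, $Y(0)=1-r^2$ and $Y(1)=2r\xi-2\xi^2-\int_0^1\dot\zeta^2$. By Property~\ref{prop:jacobi}, a paraboloid is finite at $1$ whenever $L\le C-C'r^2$, with $C'>0$, on the solutions ending at some $\xi$. Otherwise $L$ would be affine on a line of such solutions along which $r$ varies.

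\emph{States with $\xi\ne0$.} Choose an interval $J\subset(\frac12,1)$, around $\frac78$ if $\xi>0$ and around $\frac58$ if $\xi<0$, on which
\[
c(s)=\frac{-2\xi}{(1-s)\beta(s)}\in(0,|\xi|].
\]
For $s\in J$, the bound $\int_0^1\dot\zeta^2\ge\zeta(s)^2/s+(\xi-\zeta(s))^2/(1-s)$ gives
\[
Y(1)\le\frac{2\xi x(s)}{1-s}-4\zeta(s)^2-3\xi^2 .
\]
Together with \eqref{eq:Y}, this yields
\begin{align*}
Y(1)+cY(s)+(\xi^2-c\alpha)Y(0)&\le-\xi^2(2+r^2)+2|\xi r\zeta(s)|-4\zeta(s)^2\\
&\le-\xi^2\big(2+\tfrac34r^2\big).
\end{align*}
Since $\alpha<0$ on $J$, the average of the left side over $J$ is the functional $L$ of a scaling. Its paraboloid is finite at $1$ and has $p(1,\xi)>0$. So no state $(\xi,\eta)$ with $\eta\ge0$ lies in $\inter(1)$.

\emph{States with $\xi=0$.} For $a>0$ and $\rho=0$, we have $L=a(1-r^2)-\int_0^1\dot\zeta^2$. So $(0,a)$ lies on the surface of a finite paraboloid for every $a>0$, and $V(0)\le0$. The two solutions $x=\pm(1-s)$ have opposite energies $Y=\pm(1-s)\beta$. Hence $\max L\ge0$ for every finite paraboloid, and $V(0)=0$.

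\emph{Assumption~\ref{a1}.} The scaling $(1,0)$ gives $p(s,x)=\big(2-\frac1{1-s}\big)x^2-\beta x-\alpha$. Its prolongation $P(1)$ is the complement of $\{0\}\times(0,\infty)$, so $(0,0)\in\partial P(1)$.

\emph{The reachable set.} An admissible trajectory has $Y\ge0$, and $\xi=0$ by Theorem~\ref{thm:over}. Then $Y(1)\ge0$ forces $\zeta=0$, and $Y(0)\ge0$ forces $r^2\le1$. But then $Y=(1-r^2)\alpha+r(1-s)\beta$ is negative at $\frac58$ or at $\frac78$.
\end{proof}

The example verifies the assumptions at the terminal time, which is where both our proof and that of \cite{RGH} use them. We make no claim about other times.

\subsection{Boundary states of negative energy}

\begin{prop}\label{prop:diverging}
Let $\Pi(t)\ne\emptyset$, let $V$ be given by \eqref{eq:V}, and let $P$ be finite or diverge at $t$. Then $\inter(t)\subseteq P(t)$, and every $(\xi,\eta)$ with $\eta<V(\xi)$ is interior to $P(t)$.
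\end{prop}
\begin{proof}
Only a diverging $P$ needs an argument. Let $D(\xi)=\sup\{L\mid x(t)=\xi\}$. For fixed $w$, $L$ is continuous in $\xi$, so $D$ is lower semicontinuous. Apply \eqref{eq:lagr} with $w$ fixed and $x(\tau)=\xi$, and let $\tau\uparrow t$. This shows that $P(t)$ contains $\{\eta\le D(\xi)\}$, whose subset $\{\eta<D(\xi)\}$ is open.

It remains to prove $V\le D$. If $D(\xi)<\infty$, then $Q\le0$ on $\mathcal H$. Take $\tilde P\in\Pi(t)$, with functional $\tilde L$. By Property~\ref{prop:jacobi}, $(1-\ee)L+\ee\tilde L$ is the functional of a finite paraboloid for $0<\ee<1$. Hence $V(\xi)\le(1-\ee)D(\xi)-\ee\tilde p(t,\xi)$. Let $\ee\to0$.
\end{proof}

\begin{prop}
Let $E_0\succ0$. If Assumption~\ref{a1} holds on all of $\partial\inter(t)$, including negative energies, then $\inter(t)=\reach(t)=\emptyset$.
\end{prop}
\begin{proof}
Let $P\in\Pi(t)$ and $k>0$. Adding $k/\ee$ to $\gamma$ on $[t-\ee,t]$ turns $p(t,\xi)$ into $e^kp(t,\xi)+o(1)$ as $\ee\to0$. This follows from continuous dependence, after rescaling that interval to unit length. So $V(\xi)<0$ implies $V(\xi)=-\infty$.

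The set $K=\{V\ge0\}$ is closed, and it is bounded by Property~\ref{prop:finite}. If it is nonempty, take $\xi\in\partial K$. Then $(\xi,-1)\in\partial\inter(t)$, but this point is interior to every $P(t)$ by Property~\ref{prop:diverging}. This contradicts the hypothesis. So $\inter(t)$ is empty, and so is $\reach(t)$ by Theorem~\ref{thm:over}.
\end{proof}

For $E_0\succ0$, the statement of \cite[Theorem~3]{RGH} is therefore also true when $\Zp$ is ignored throughout, however Assumption~2 is read. In that case it concerns only empty sets.

\section{Conclusion}
Contact states are always reachable, and one comparison along a perturbed optimal trajectory proves it. When some paraboloid is finite, so are their limits and all states of nonnegative energy below these limits. The two boundary assumptions serve only to ensure that this exhausts $\inter(t)\cap\Zp$. Example~\ref{ex} shows that some such hypothesis is needed, even for a scalar system with $E_0\succ0$. We have not addressed how to check the assumptions from the system matrices.

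\begin{thebibliography}{99}

\bibitem{RGH}
P.~Rousse, P.-L. Garoche, D.~Henrion, Parabolic set simulation for reachability analysis of linear time-invariant systems with integral quadratic constraint, arXiv:1902.10982 (2019).

\bibitem{KV}
A.~B. Kurzhanski, P.~Varaiya, On ellipsoidal techniques for reachability analysis. Part I: external approximations, Optimization Methods and Software 17~(2) (2002) 177--206.

\bibitem{RGHconf}
P.~Rousse, P.-L. Garoche, D.~Henrion, Parabolic set simulation for reachability analysis of linear time invariant systems with integral quadratic constraint, in: 18th European Control Conference, 2019, pp. 4301--4306.

\bibitem{SP}
A.~V. Savkin, I.~R. Petersen, Recursive state estimation for uncertain systems with an integral quadratic constraint, IEEE Transactions on Automatic Control 40~(6) (1995) 1080--1083.

\bibitem{Jonsson}
U.~J\"onsson, Robustness of trajectories with finite time extent, Automatica 38~(9) (2002) 1485--1497.

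\bibitem{Seiler}
P.~Seiler, R.~M. Moore, C.~Meissen, M.~Arcak, A.~Packard, Finite horizon robustness analysis of LTV systems using integral quadratic constraints, Automatica 100 (2019) 135--143.

\bibitem{Fry}
J.~M. Fry, D.~Abou Jaoude, M.~Farhood, Robustness analysis of uncertain time-varying systems using integral quadratic constraints with time-varying multipliers, International Journal of Robust and Nonlinear Control, doi:10.1002/rnc.5299.

\bibitem{Karlin}
S.~Karlin, Mathematical Methods and Theory in Games, Programming, and Economics, Addison-Wesley, 1959.

\bibitem{Danskin}
J.~M. Danskin, The theory of max-min, with applications, SIAM Journal on Applied Mathematics 14~(4) (1966) 641--664.

\bibitem{Lasserre}
J.~B. Lasserre, Duality and randomization in nonlinear programming, ANZIAM Journal 42~(E) (2001) E27--E68.

\bibitem{CL}
E.~A. Coddington, N.~Levinson, Theory of Ordinary Differential Equations, McGraw-Hill, 1955.

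\bibitem{Reid}
W.~T. Reid, Riccati Differential Equations, Academic Press, 1972.

\end{thebibliography}
\end{document}
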